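# The Settling Time of a Chain of Fixed-Time Filters: Sharp Asymptotics for Constant References and Bounds for Linear Exosystems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent distributed observer for networks under denial-of-service attacks passes each agent's estimate through $n$ identical fixed-time filters. Its settling time is estimated by adding $n$ single-filter bounds. This paper asks what the chain actually costs. Let the filter nonlinearity be $\phi(u)=\delta_1u+\delta_2\,\mathrm{sig}^\alpha(u)+\delta_3\,\mathrm{sig}^\beta(u)$ with $0<\alpha<1<\beta$, and let $c=\min_{u>0}\phi(u)/u$. For a constant reference, the worst-case settling time over all initial states is shown to be
$$\frac nc+\frac{3\ln n}{2(1-\alpha)(\beta-1)(c-\delta_1)}+O(1).$$
The same formula holds for every linear exosystem if the nonlinearity is applied in a frame moving with the exosystem. For the unmodified filters, an explicit bound is given for every $n$, provided that the sup-norm logarithmic norm of the exosystem matrix is below $c$. Finally, for every linear exosystem, explicit finite gains are given under which the chain adds nothing to the worst-case settling time of the observer.

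**Index Terms.** Fixed-time stability, distributed observers, cascades, denial-of-service attacks, traveling waves.

## I. Introduction

A fixed-time stable system reaches its equilibrium within a time that is bounded over all initial states [2]. Gains are tuned from that bound, so a conservative bound leads to unnecessarily large gains. For a single scalar system with two power terms, the least bound was found by Parsegov, Polyakov and Shcherbakov [3] for symmetric exponents, and by Aldana-López et al. [4] in general. For cascades, the usual argument lets each stage wait until the preceding one has settled, and then adds the times.

Cascades arise in cooperative output regulation under denial-of-service (DoS) attacks. Attacks make the derivative of a networked estimate jump, and a chain of linear filters is used in [6] to smooth it. Cao, Liu, Ye, Zhang and Feng [1] replace these filters by $n$ nonlinear ones, with exponents $1\pm\gamma$, to retain fixed-time convergence. For $N$ agents and an exosystem of dimension $q$, their analysis charges the chain the time
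$$\frac{2n}{\gamma}\Big(\frac1{\delta_2}+\frac{(Nq)^{\gamma/2}}{\delta_3}\Big).\tag{1}$$
The same cascade appears along every branch when the later observer of [7] runs on a directed tree.

To our knowledge, the true worst-case settling time of such a chain has not been determined. The difficulty is that all stages move at once, from arbitrarily large states. Even the sum of the exact single-stage times has the wrong growth rate. This paper proves the following, where $c$ is the smallest secant gain of one filter.

1. If the sup-norm logarithmic norm of the exosystem matrix is below $c$, an explicit bound holds for every $n$ (Theorem 1). For the exponents of [1], its slope in $n$ does not depend on $\gamma$, whereas the slope of (1) diverges as $\gamma\to0$.
2. For a constant reference, the worst-case settling time is $n/c$ plus an explicit multiple of $\ln n$, up to a bounded error (Theorem 2). This is the main result. It extends to every linear exosystem after a change of frame in the filters. For constant references, it also gives the worst-case settling time on directed trees under DoS attacks.
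3. For every linear exosystem and every graph, explicit finite filter gains make the added worst-case settling time exactly zero (Theorem 3).

The logarithmic term has the same origin as Bramson's correction for Fisher–KPP fronts [8], which was proved on the lattice in [10]. The leading term of our barriers is the Cole–Hopf transform of the Dirichlet heat profile used by Hamel, Nolen, Roquejoffre and Ryzhik [9]. Logarithmic shifts are also known for shocks of semi-discrete Burgers type equations [11], [12], and the differences of consecutive filter states satisfy an equation of that type. Those works treat bounded data and regular nonlinearities. Here the data are unbounded, the nonlinearity has infinite slope at zero, and the quantity sought is the time of exact extinction. The proofs below are self-contained.

*Notation:* $\|\cdot\|$ is the sup norm or its induced matrix norm, and $\mathrm{sig}^\alpha(u)=|u|^\alpha\,\mathrm{sign}(u)$. Scalar functions act on vectors componentwise. For $S\in\mathbb R^{q\times q}$,
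$$s=\max\Big\{0,\ \max_l\Big(S_{ll}+\sum_{m\ne l}|S_{lm}|\Big)\Big\}\le\|S\|$$
is the positive part of its logarithmic norm. Differential inequalities hold almost everywhere.

## II. Preliminaries and Problem Formulation

### A. Graph and DoS Attacks

Nodes $1,\dots,N$ are agents, and node $0$ is the exosystem $\dot v=Sv$ with $v\in\mathbb R^q$. Set $a_{ij}=1$ if agent $i$ receives from node $j$, and $a_{ij}=0$ otherwise. The graph may be directed. Let $\Delta=\max_i\sum_ja_{ij}\ge1$.

The measurable signal $\sigma_{ij}(t)$ equals $0$ while the link from $j$ to $i$ is attacked, and $1$ otherwise. Let $D(t)$ be the total time in $[0,t]$ during which at least one link is attacked. The duration constraint of [5] is used in the form adopted in [1].

**Assumption 1.** $D(t)\le t/p_d+\nu_d$ for all $t\ge0$, where $p_d>1$ and $\nu_d>0$ are given.

### B. Useful Definitions and Lemmas

Let
$$\phi(u)=\delta_1u+\delta_2\,\mathrm{sig}^\alpha(u)+\delta_3\,\mathrm{sig}^\beta(u),$$
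where $\delta_1\ge0$, $\delta_2,\delta_3>0$ and $0<\alpha<1<\beta$. The minimum $c=\min_{u>0}\phi(u)/u$ is attained only at
$$u_*=\Big(\frac{(1-\alpha)\delta_2}{(\beta-1)\delta_3}\Big)^{1/(\beta-\alpha)}.$$
Direct differentiation gives
$$\phi'(u_*)=c,\qquad u_*\phi''(u_*)=(1-\alpha)(\beta-1)(c-\delta_1)>0.\tag{2}$$

Consider the chain with continuous input $y_0$,
$$\dot y_k=Sy_k-\phi(y_k-y_{k-1}),\qquad y_k\in\mathbb R^q,\quad k\ge1.\tag{3}$$

**Definition 1.** $T_n(S)$ is the least $T\in[0,\infty]$ such that every solution of (3) with $y_0\equiv0$ satisfies $y_1=\dots=y_n=0$ on $[T,\infty)$. We write $T_n=T_n(0)$.

When $S=0$ the components decouple, so $T_n$ does not depend on $q$.

**Lemma 1.** Along (3), $m_k=\|y_k\|$ satisfies $\dot m_k\le sm_k-\phi(m_k-m_{k-1})$. In particular, solutions exist for all $t\ge0$.

*Proof:* At a time when $m_k$ is differentiable, choose a component $l$ and a sign $\varsigma$ with $\varsigma y_{kl}=m_k$. Then $\dot m_k=\varsigma\dot y_{kl}\le sm_k-\phi(m_k-\varsigma y_{k-1,l})$. The claim follows because $\phi$ is increasing. ∎

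**Lemma 2.** Let $x,z$ be locally absolutely continuous on an interval with left endpoint $t_1$. Suppose that
$$\dot x\le sx-\sigma\phi(x-f),\qquad \dot z\ge sz-\sigma\phi(z-g),$$
where $f(t)\le g(t)$ and $\sigma(t)\in[0,1]$. If $x(t_1)\le z(t_1)$, then $x\le z$ on the interval. The same holds if $x$ stays bounded and $z\to\infty$ as $t\downarrow t_1$.

*Proof:* Wherever $x>z$, one has $\frac{d}{dt}(x-z)\le s(x-z)$. Apply Gronwall's inequality to $\max\{x-z,0\}$. ∎

Lemma 2 will be applied to the stages of a chain one after another.

**Lemma 3.** Let $S=0$, $q=1$ and $y_0\equiv0$. For $L>0$, let $y^L$ solve (3) with $y^L_k(0)=Lk$.

(i) One has $0\le y^L_{k-1}\le y^L_k$. Every solution with $|y_j(0)|\le Lj$ for $j\le k$ satisfies $|y_k|\le y^L_k$.

(ii) For $t>0$, the limit $Y_k(t)=\lim_{L\to\infty}y^L_k(t)$ exists and solves (3). For every $u\ge0$,
$$uk-\phi(u)t\le Y_k(t)\le k\Big(\frac{k}{(\beta-1)\delta_3t}\Big)^{1/(\beta-1)}.\tag{4}$$

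(iii) $T_n=\inf\{t>0:Y_n(t)=0\}\ge n/c$.

*Proof:* For (i), use Lemma 2 to compare $y^L$ with $0$, with the shifted solution $(y^L_{k+1})_{k\ge0}$, and with $\pm y$. In particular, $y^L$ increases with $L$.

The ramp $uk-\phi(u)t$ solves (3) with a nonpositive input, so it lies below $y^L$ for $L\ge u$. Next fix $k$, and let $k\zeta(t)$ be the right side of (4). Since $k\dot\zeta=-\delta_3\zeta^\beta$, the functions $z_j=j\zeta$ satisfy $\dot z_j\ge-\phi(z_j-z_{j-1})$ for $1\le j\le k$. They tend to infinity as $t\downarrow0$, so $y^L_k\le k\zeta$. Dominated convergence in the integral form of (3) now gives (ii).

By (i), $Y_k(t)$ is nondecreasing in $k$. By (3), it is therefore nonincreasing in $t$. It dominates every solution and is a limit of solutions, which gives the equality in (iii). The inequality follows from (4) with $u=u_*$. ∎

### C. Problem Formulation

Let $\psi(u)=\mu_1u+\mu_2\,\mathrm{sig}^\alpha(u)+\mu_3\,\mathrm{sig}^\beta(u)$, where $\mu_1\ge0$ and $\mu_2,\mu_3>0$. The observer consists of a network layer and a chain of filters in each agent:
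$$\dot\eta_i=S\eta_i-\sum_{j=0}^Na_{ij}\sigma_{ij}(t)\,\psi(\eta_i-\eta_j),\qquad\eta_0=v,\tag{5a}$$
$$\dot w_{ik}=Sw_{ik}-\phi(w_{ik}-w_{i,k-1}),\qquad k=1,\dots,n,\quad w_{i0}=\eta_i.\tag{5b}$$
The estimate of agent $i$ is $w_{in}$. With $\alpha=1-\gamma$ and $\beta=1+\gamma$, this is the observer of [1], with the filters numbered in the direction of signal flow.

**Definition 2.** $T_{\rm net}$ is the least time after which every $\eta_i$ equals $v$, for all initial states and all attacks satisfying Assumption 1. $T_{\rm obs}$ is the corresponding time for all the states $\eta_i$ and $w_{ik}$.

The errors $y_k=w_{ik}-v$ satisfy (3), and $\eta_i\equiv v$ solves (5a). Hence
$$\max\{T_{\rm net},T_n(S)\}\le T_{\rm obs}\le T_{\rm net}+T_n(S).\tag{6}$$

**Problem 1.** Determine how $T_n(S)$ grows with $n$, and whether finite gains can give $T_{\rm obs}=T_{\rm net}$.

**Remark 1.** In [1], the chain is intended to make the estimate $n$ times continuously differentiable. That property is not used here, and it fails for some initial states. Take $S=0$, $q=1$, $n\ge2$ and $y_n(0)=y_{n-1}(0)>y_{n-2}(0)$. Then $y_n-y_{n-1}$ leaves zero with positive slope, so $\dot y_n$ behaves like a negative multiple of $t^\alpha$. Our results concern the observer only, and no claim is made about the backstepping controller built on it.

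## III. Main Results

We first construct traveling waves that vanish identically behind their front. Waves slower than $c$ give an explicit bound, and the wave of speed $c$ enters the sharp asymptotics. The last subsection treats gains that remove the added delay.

### A. An Explicit Bound

**Lemma 4.** Let $r>0$ satisfy $\sqrt r+\sqrt s\le\sqrt c$, and put $\kappa=r+\sqrt{rs}+s$. There are $\Xi\in(0,\infty]$ and a nondecreasing $C^1$ function $W$ on $(-\infty,\Xi)$ that vanishes on $(-\infty,0]$ and satisfies
$$rW'(\xi)+sW(\xi)=\phi\big(W(\xi)-W(\xi-1)\big).\tag{7}$$
Moreover:

(i) If $\kappa<c$, then $\Xi\le r\int_0^\infty\frac{du}{\phi(u)-\kappa u}<\infty$, and $W(\xi)\to\infty$ as $\xi\uparrow\Xi$.

(ii) If $s=0$ and $r=c$, then $\Xi=\infty$, and $W'(\xi)\to u_*$ as $\xi\to\infty$.

*Proof:* For $\rho\in[0,c)$, one has $\phi(u)-\rho u\ge(1-\rho/c)\phi(u)$ when $u>0$. Thus $1/(\phi(u)-\rho u)$ is integrable on $(0,\infty)$. Define $W(\xi)>0$ by
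$$\xi=r\int_0^{W(\xi)}\frac{du}{\phi(u)-su}$$
until $\xi=1$ or until $W$ blows up. Continue it by solving (7) on successive unit intervals, up to a maximal endpoint $\Xi$.

Put $U(\xi)=W(\xi)-W(\xi-1)$ and $\theta=\sqrt{s/r}$. By (7),
$$rU'(\xi)=\phi(U(\xi))-sU(\xi)-\phi(U(\xi-1)).\tag{8}$$
For small $\xi>0$, this gives $rU'\ge(c-s)U>r\theta U$.

Suppose that $U'>\theta U$ on $(0,\xi)$. Then $U$ is positive and strictly increasing there. Since $W=\sum_{j\ge0}U(\cdot-j)$, also $W'\ge\theta W$, and hence $sW\le\sqrt{rs}\,W'$, on $(-\infty,\xi]$. Integrating (7) yields
$$\phi(U(\xi-1))<\int_{\xi-1}^\xi\phi(U)\le(r+\sqrt{rs})\,U(\xi).$$
Together with (8) and $c-\kappa\ge\sqrt{rs}=r\theta$, this gives
$$rU'(\xi)>\phi(U(\xi))-\kappa U(\xi)\ge r\theta\,U(\xi).\tag{9}$$
So there is no first $\xi>0$ at which $U'=\theta U$. Thus (9) holds on all of $(0,\Xi)$, and $W$ is nondecreasing.

If $\kappa<c$, integrating the first inequality of (9) gives the bound on $\Xi$. The monotone function $W$ cannot be continued past $\Xi$, so it tends to infinity there. This proves (i).

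If $s=0$ and $r=c$, then for $\xi>0$,
$$cU(\xi)=\int_{\xi-1}^\xi\phi(U)<\phi(U(\xi)).$$
Hence $U$ never equals $u_*$, so $U<u_*$ and $\Xi=\infty$. The limit $U_\infty>0$ satisfies $cU_\infty=\phi(U_\infty)$, which forces $U_\infty=u_*$. Finally, $W'=\phi(U)/c\to u_*$. ∎

**Theorem 1.** Suppose that $s<c$. For every $n\ge1$ and every $0<r<(\sqrt c-\sqrt s)^2$,
$$T_n(S)\le\frac{n-1}{r}+\int_0^\infty\frac{du}{\phi(u)-(r+\sqrt{rs}+s)u}.\tag{10}$$
Consequently, $\limsup_{n\to\infty}T_n(S)/n\le(\sqrt c-\sqrt s)^{-2}$.

*Proof:* Take $W$ from Lemma 4 (i). For $k\ge0$ and $t>(k-1)/r$, set
$$z_k(t)=W(\Xi+k-1-rt).$$
Then $z_0\ge0$. For $k\ge1$, (7) gives $\dot z_k=sz_k-\phi(z_k-z_{k-1})$, and $z_k\to\infty$ as $t\downarrow(k-1)/r$. By Lemmas 1 and 2 and induction on $k$, $\|y_k(t)\|\le z_k(t)$ for $t>(k-1)/r$. The right side vanishes for $t\ge(\Xi+k-1)/r$, and the bound on $\Xi$ gives (10). ∎

**Remark 2.** For the exponents $1\pm\gamma$, put $d=\sqrt{\delta_2\delta_3}$. Then $c=\delta_1+2d$, which does not depend on $\gamma$. If $\delta_1-\kappa=2d\cos\vartheta$ with $\vartheta\in(0,\pi)$, the substitution $u\mapsto u^\gamma$ shows that the integral in (10) equals $\vartheta/(\gamma d\sin\vartheta)$. The factor $1/\gamma$ is therefore paid once, whereas (1) pays it $n$ times.

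### B. The Sharp Settling Time

**Theorem 2.** Let $S=0$. Then
$$T_n=\frac nc+\frac{3\ln n}{2(1-\alpha)(\beta-1)(c-\delta_1)}+O(1),\tag{11}$$
where the error is bounded in $n$ by a constant depending only on $\phi$. In particular, for the exponents $1\pm\gamma$,
$$T_n=\frac{n}{\delta_1+2\sqrt{\delta_2\delta_3}}+\frac{3\ln n}{4\gamma^2\sqrt{\delta_2\delta_3}}+O(1).$$
If $T_{\rm net}<\infty$, the same expansion holds for $T_{\rm obs}$, with the error bound increased by $T_{\rm net}$.

*Proof:* See the Appendix.

**Remark 3.** One filter follows a ramp of slope $\phi(u)$ with the time lag $u/\phi(u)$. Thus $1/c$ is the largest lag with which a filter follows any ramp. It is strictly smaller than the settling time of one filter, because
$$T_1=\int_0^\infty\frac{du}{\phi(u)}>\frac{u_*}{\phi(u_*)}=\frac1c.$$
Any bound that adds single-stage times therefore has the wrong slope. For the exponents $1\pm\gamma$ and fixed gains, the ratio $cT_1$ of the two slopes is proportional to $1/\gamma$.

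**Corollary 1.** Let $S$ be arbitrary, and replace $\phi(\cdot)$ in (5b) by $e^{St}\phi(e^{-St}\,\cdot)$. The worst-case settling time of the modified chain equals $T_n$, and so obeys (11).

*Proof:* The variables $e^{-St}(w_{ik}-v)$ satisfy (3) with $S=0$. ∎

This modification is internal to each agent and needs no common clock. The matrices $e^{\pm St}$ are bounded when the eigenvalues of $S$ are semi-simple and purely imaginary, as assumed in [1].

The next result treats the network layer on a directed tree with unit weights. There, (5a) coincides with the observer of [7].

**Corollary 2.** Let $S=0$ and $\psi=\phi$, and let the graph be a directed tree of depth $h$ rooted at node $0$. Then
$$T_{\rm net}=\frac{p_d}{p_d-1}\,(T_h+\nu_d),\tag{12}$$
where $T_h$ obeys (11).

*Proof:* Let $t^*$ be the right side of (12). Put $\Theta(t)=t-D(t)$ and $z_k(t)=y^L_k(\Theta(t))$. Every link satisfies $\dot\Theta\le\sigma_{ij}$, and $z_k\ge z_{k-1}$. Hence
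$$\dot z_k\ge-\sigma_{ij}\,\phi(z_k-z_{k-1}).$$
For $L$ large enough to dominate the initial errors, Lemma 2 and induction on the depth give $\|\eta_i-v\|\le z_k$ for every agent $i$ at depth $k$. By Assumption 1, $\Theta(t^*)\ge T_h$. Thus $T_{\rm net}\le t^*$.

Conversely, let $0<t_1<t^*$ and $D_1=\min\{t_1,\ t_1/p_d+\nu_d\}$. Attack all links on $[t_1-D_1,t_1)$, and none at other times. This satisfies Assumption 1 because $p_d>1$, and it gives $\Theta(t_1)<T_h$. Under this attack, the $z_k$ solve the error equations exactly. For large $L$, one has $z_h(t_1)>0$. Hence $T_{\rm net}\ge t_1$. ∎

### C. Filters That Add No Delay

The network error cannot approach zero faster than its own gains allow. Sufficiently strong filters can therefore catch up with it before it arrives.

**Theorem 3.** Let $S$ and the graph be arbitrary, and suppose that
$$\delta_1\ge4n(\|S\|+\Delta\mu_1),\qquad\delta_2\ge2\Delta(2n)^\alpha\mu_2,\qquad\delta_3\ge2\Delta(2n)^\beta\mu_3.\tag{13}$$
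Put $f(u)=\|S\|u+\Delta\psi(2u)$ and $\tau=\int_0^\infty du/f(u)$.

(i) Take any attack and any solution of (5). If all $\eta_i$ equal $v$ on $[t^*,\infty)$ for some $t^*\ge\tau$, then so do all $w_{ik}$.

(ii) $T_{\rm obs}=T_{\rm net}$.

*Proof:* Let $H=\max_i\|\eta_i-v\|$. By (5a), $|\dot H|\le f(H)$. If $H(t^*)=0$, integrating from $t$ to the next zero of $H$ gives
$$\int_0^{H(t)}\frac{du}{f(u)}\le t^*-t,\qquad0\le t\le t^*.\tag{14}$$

For $t>t^*-\tau$, define $z(t)$ by
$$\int_0^{z(t)}\frac{du}{f(u)}=\max\{t^*-t,0\}.$$
Then $H\le z$ and $\dot z=-f(z)$, and $z\to\infty$ as $t\downarrow t^*-\tau$. Condition (13) implies $\phi(z/n)\ge2f(z)+2\|S\|z$. So the functions $z_k=(1+k/n)z$ satisfy, for $1\le k\le n$,
$$\dot z_k-sz_k\ge-2f(z)-2\|S\|z\ge-\phi(z_k-z_{k-1}).$$
Lemmas 1 and 2 give $\|w_{ik}-v\|\le z_k$ for $t>t^*-\tau$. This proves (i).

For (ii), by (6) we may assume $T_{\rm net}<\infty$. Use (14) with $t^*=T_{\rm net}$ and $t=0$, and let $H(0)\to\infty$. This gives $T_{\rm net}\ge\tau$, so (i) applies to every solution with $t^*=T_{\rm net}$. ∎

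**Remark 4.** With equality in (13), one has $\phi(u)=2f(nu)+2\|S\|nu$, so $c$ is proportional to $n$. For $S=0$ this order is necessary. Indeed, by (6) and Lemma 3 (iii), $T_{\rm obs}=T_{\rm net}<\infty$ forces $c\ge n/T_{\rm net}$.

## IV. A Numerical Example

We evaluate the formulas above for the data of the example in [1]. No simulation is involved. The data are
$$N=4,\quad q=2,\quad n=3,\quad\gamma=\tfrac47,\quad\Delta=3,\quad S=\begin{bmatrix}0&1\\-1&0\end{bmatrix},$$
with $(\delta_1,\delta_2,\delta_3)=(4,6,6)$ and $(\mu_1,\mu_2,\mu_3)=(1.6,2.1,4.1)$. Thus $c=16$ and $s=\|S\|=1$.

The estimate (1) is about $1.64n$, which is $4.92$ s for three filters. Theorem 1 with $r=25/4$ gives
$$T_n(S)\le0.16(n-1)+0.689,$$
which is below $1.01$ s for three filters. By Theorem 3, the gains $(\delta_1,\delta_2,\delta_3)=(70,28,411)$ remove the added time altogether.

With the original gains and either a constant reference or the moving frame of Corollary 1, one filter has $T_1\approx0.381$ s. Adding exact single-stage times would give $0.381n$, whereas Theorem 2 gives
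$$T_n=\frac n{16}+\frac{49}{128}\ln n+O(1).$$

## V. Conclusions

For constant references, the worst-case settling time of a chain of identical fixed-time filters has been determined up to a bounded error. Its slope is the largest ramp lag of one filter, and its second term is a logarithmic correction of Bramson type. The result extends to all linear exosystems when the filters work in a moving frame. For the unmodified filters, an explicit bound holds when $s<c$, and suitable finite gains remove the added delay for every $S$. The exact slope of the unmodified chain for an oscillatory exosystem remains open, as does the convergence of the bounded term in (11).

## Appendix: Proof of Theorem 2

The statement on $T_{\rm obs}$ follows from (6) and (11). To prove (11), take $q=1$, measure states in units of $u_*$, and measure time in units of $1/c$. This replaces $\phi(u)$ by $\phi(u_*u)/(cu_*)$. The new function, still called $\phi$, satisfies
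$$\phi(1)=\phi'(1)=1,\qquad\phi(u)>u\ \text{ for }u>0,\ u\ne1.$$
By (2), $\lambda=\phi''(1)=(1-\alpha)(\beta-1)(c-\delta_1)/c$. It suffices to prove that, in these units,
$$T_n=n+K\ln n+O(1),\qquad K=\frac3{2\lambda}.\tag{15}$$

The proof has four parts. Part I estimates the solution $Y$ of Lemma 3 far ahead of its front. Part II constructs barriers between that region and the front. Parts III and IV derive the two bounds in (15).

**Part I: The far field.** Let $\phi^*(\rho)=\max_{u\ge0}(\rho u-\phi(u))$, a continuous nonnegative function. We claim that
$$Y_k(t)/t\to\phi^*(\rho_0)\quad\text{whenever }t\to\infty\text{ and }k/t\to\rho_0>0.\tag{16}$$

The lower bound follows from (4). For the upper bound, let $\rho>\rho_0$. Since $Y_k\ge Y_{k-1}$,
$$\dot Y_k\le\phi^*(\rho)-\rho(Y_k-Y_{k-1}).$$
Solving this linear chain of inequalities from time $1$, and using $Y_j(1)\le Y_k(1)$ for $j\le k$, gives
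$$Y_k(t)\le\phi^*(\rho)(t-1)+Y_k(1)\sum_{j<k}e^{-\rho(t-1)}\frac{(\rho(t-1))^j}{j!}.$$
The sum is a lower tail of a Poisson distribution. It is exponentially small in $t$ because $\rho_0<\rho$. By (4), $Y_k(1)$ grows only polynomially. Dividing by $t$, passing to the limit, and letting $\rho\downarrow\rho_0$ proves (16).

Now take $\rho=1+\varepsilon$ with $\varepsilon>0$. The function $\rho u-\phi(u)$ is at most $\varepsilon u$, and it equals $\varepsilon$ at $u=1$. Every maximizer therefore satisfies $u\ge1$ and $\phi(u)/u\le1+\varepsilon$, so it tends to $1$ as $\varepsilon\to0$. Taylor expansion at $u=1$ gives
$$\phi^*(1+\varepsilon)=\varepsilon+\frac{\varepsilon^2}{2\lambda}+O(\varepsilon^3).\tag{17}$$

**Part II: The barriers.** Put $X(t)=t-K\ln t$ and $\xi_k(t)=k-X(t)$. For $z_k(t)=P(\xi_k(t),t)$, the residual $\dot z_k+\phi(z_k-z_{k-1})$ equals
$$\mathcal N[P]=P_t-\Big(1-\frac Kt\Big)P_\xi+\phi\big(P(\xi,t)-P(\xi-1,t)\big).$$

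Define $P^\pm=\xi+F\pm AG$, where
$$F=\frac1\lambda\Big(\frac{\xi^2}{2t}-\ln\xi\Big),\qquad G=\xi^{-1/2}+\frac{\xi^3}{t^2}-88\,t^{-1/4}.$$
Here $A\ge1$, and $\varepsilon>0$ is small and satisfies $A^2\sqrt\varepsilon\le1$. Put $\ell=1/\varepsilon$ and
$$\Omega=\{(\xi,t):\ell\le\xi\le\varepsilon t\}.$$
In Steps 1 and 2, the constant $C$ and all implied constants depend only on $\phi$.

*Step 1: Expansion of the residual.* On $\Omega$, the quantity $p=1/\xi+\xi/t$ satisfies $p\le2\varepsilon$ and $1/t\le p^2$. For $j=1,2,3$, direct differentiation gives
$$|\partial_\xi^jF|\le Cp^j,\qquad|\partial_\xi^jG|\le Cp^{j+1/2}$$
throughout $[\xi-1,\xi]$. Since $A\sqrt\varepsilon\le1$, the function $Z=F\pm AG$ satisfies $|\partial_\xi^jZ|\le Cp^j$ there. By Taylor's formula,
$$\phi\big(P^\pm(\xi,t)-P^\pm(\xi-1,t)\big)=1+Z_\xi-\tfrac12Z_{\xi\xi}+\tfrac\lambda2Z_\xi^2+O(p^3).$$
Also $Z_\xi/t=O(p^3)$, so
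$$\mathcal N[P^\pm]=Z_t+\frac Kt-\frac12Z_{\xi\xi}+\frac\lambda2Z_\xi^2+O(p^3).$$

The value of $K$ makes the contribution of $F$ vanish:
$$F_t+\frac Kt-\frac12F_{\xi\xi}+\frac\lambda2F_\xi^2=\frac1t\Big(K-\frac3{2\lambda}\Big)=0.$$
With $\mathcal L=\partial_t-\frac12\partial_\xi^2+(\xi/t-1/\xi)\partial_\xi$, it follows that
$$\mathcal N[P^\pm]=\pm A\,\mathcal LG+\frac\lambda2A^2G_\xi^2+O(p^3).\tag{18}$$

*Step 2: Sign of the residual.* One computes
$$\mathcal LG=\frac18\xi^{-5/2}-\frac{\xi^{-1/2}}{2t}+\frac{\xi^3}{t^3}-\frac{6\xi}{t^2}+22\,t^{-5/4}.$$
For $t\ge1$, the two negative terms satisfy
$$\frac{\xi^{-1/2}}{2t}\le\frac1{16}\xi^{-5/2}+t^{-5/4},\qquad\frac{6\xi}{t^2}\le\frac{\xi^3}{2t^3}+21\,t^{-5/4}.$$
To check the first inequality, separate the cases $\xi^2\le t/8$ and $\xi^2>t/8$. For the second, separate $\xi^2\ge12t$ and $\xi^2<12t$. Hence
$$\mathcal LG\ge\frac E{16},\qquad\text{where }E=\xi^{-5/2}+\frac{\xi^3}{t^3}.$$

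On $\Omega$, one also has $p^3\le4E$ and
$$G_\xi^2\le\frac14\xi^{-3}+\frac{9\xi^4}{t^4}\le9\sqrt\varepsilon\,E.$$
Since $A^2\sqrt\varepsilon\le1$, (18) yields $\pm\mathcal N[P^\pm]\ge(A/16-C)E$.

Fix $A$ larger than $16C$ and larger than the implied constant in (17). Then fix $\varepsilon$ sufficiently small. We obtain
$$\mathcal N[P^-]\le0\le\mathcal N[P^+]\quad\text{on }\Omega.\tag{19}$$

*Step 3: Ordering on the outer edge.* As $t\to\infty$,
$$\frac{P^\pm(\varepsilon t,t)}{t}\to\varepsilon+\frac{\varepsilon^2}{2\lambda}\pm A\varepsilon^3.$$
Along $\xi_k(t)=\varepsilon t$, one has $k/t\to1+\varepsilon$. By (16), (17) and the choice of $A$, every sufficiently large $t_0$ has the property
$$P^-(\varepsilon t,t)\le Y_k(t)\le P^+(\varepsilon t,t)\quad\text{if }t\ge t_0\text{ and }\xi_k(t)=\varepsilon t.\tag{20}$$
We also require $t_0>K$, $X(t_0)\ge0$ and $\varepsilon t_0\ge\ell+2$.

Each $\xi_k$ is decreasing on $[t_0,\infty)$. Let $\tau_k$ be the first time $t\ge t_0$ at which $\xi_k(t)\le\varepsilon t$. These times are nondecreasing in $k$. Only finitely many of them equal $t_0$, and (20) applies at all the others.

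**Part III: The lower bound.** Choose $M\ge0$ such that $P^-\le M$ on $[\ell-1,\ell]\times[t_0,\infty)$ and on $[\ell-1,\varepsilon t_0]\times\{t_0\}$. We show by induction on $k$ that
$$Y_k(t)\ge P^-(\xi_k(t),t)-M\quad\text{if }t\ge\tau_k\text{ and }\xi_k(t)\ge\ell-1.\tag{21}$$

For $k=0$ the statement is vacuous. If $\xi_k(t)\le\ell$, it holds because $Y_k\ge0$. It remains to treat the interval $\{t\ge\tau_k:\xi_k(t)\ge\ell\}$. At its left endpoint, (21) follows from (20) or from the choice of $M$. On the interval, the induction hypothesis orders the inputs of stage $k$. Thus (19) and Lemma 2 complete the induction.

Fix $\bar\xi\ge\ell$ such that
$$\bar\xi-\lambda^{-1}\ln\bar\xi-A\bar\xi^{-1/2}>M.$$
Then $P^-(\bar\xi,t)>M$ for large $t$. For large $n$, (21) gives $Y_n(t)>0$ at the time $t\ge t_0$ defined by $X(t)=n-\bar\xi$. This time is $n+K\ln n+O(1)$, and Lemma 3 (iii) gives the lower bound in (15).

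**Part IV: The upper bound.** To prove exact extinction, we join $P^+$ to a wave that reaches zero. Take $W$ from Lemma 4 (ii). In the present units it has speed $1$, and $W'(\xi)\to1$ as $\xi\to\infty$. Every translate $W_R(\xi)=W(\xi+R)$ satisfies
$$\mathcal N[W_R]=\frac KtW_R'\ge0.\tag{22}$$

*Step 1: Crossing of the two profiles.* As $t\to\infty$, $P^+(\xi,t)$ converges uniformly on $[\ell,\ell+2]$ to $\xi+g(\xi)$, where
$$g(\xi)=-\lambda^{-1}\ln\xi+A\xi^{-1/2}$$
is strictly decreasing. Put
$$\hat\xi=\ell+\tfrac32,\qquad M_R=W_R(\hat\xi)-\hat\xi-g(\hat\xi),\qquad Q=P^++M_R.$$
Since $W'\to1$, the difference $Q-W_R$ converges uniformly on $[\ell,\ell+2]$ to $g(\xi)-g(\hat\xi)$ as $t,R\to\infty$. After enlarging $t_0$, and redefining the $\tau_k$ accordingly, we therefore have
$$W_R<Q\ \text{ on }[\ell,\ell+1],\qquad Q<W_R\ \text{ at }\xi=\ell+2,\tag{23}$$
for all $t\ge t_0$ and all sufficiently large $R$.

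*Step 2: The joined barrier.* For $t\ge t_0$, define
$$\bar P(\xi,t)=\begin{cases}W_R(\xi),&\xi\le\ell+1,\\ \min\{W_R(\xi),Q(\xi,t)\},&\ell+1\le\xi\le\ell+2,\\ Q(\xi,t),&\ell+2\le\xi\le\varepsilon t.\end{cases}$$
By (23), $\bar P$ is well defined and locally Lipschitz. It satisfies $\bar P\le W_R$ for $\xi\le\ell+2$, and $\bar P\le Q$ for $\xi\ge\ell$. So whichever branch is active at $\xi$, the value of $\bar P$ at $\xi-1$ is at most the value of that branch at $\xi-1$.

Put $z_k(t)=\bar P(\xi_k(t),t)$ for $t\ge\tau_k$. At almost every time, $\dot z_k$ equals the derivative of an active branch. Since $\phi$ is increasing, (19) and (22) give
$$\dot z_k\ge-\phi(z_k-z_{k-1}),\qquad t\ge\tau_k.$$

*Step 3: Comparison.* Both branches tend to infinity as $R\to\infty$. Fix $R>0$ so large that (23) holds, that $M_R\ge0$, and that $z_k(t_0)\ge Y_k(t_0)$ for the finitely many $k$ with $\tau_k=t_0$. For all other $k$, (20) gives $z_k(\tau_k)\ge Y_k(\tau_k)$. Also $z_0=W_R(-X(t))\ge0=Y_0$.

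By Lemma 2 and induction on $k$, $Y_k\le z_k$ on $[\tau_k,\infty)$. Since $W_R$ vanishes on $(-\infty,-R]$, it follows that $Y_n(t)=0$ whenever $t\ge t_0$ and $X(t)\ge n+R$. The first such time is $n+K\ln n+O(1)$. This proves the upper bound in (15) and completes the proof. ∎
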